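\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tup}{\boldsymbol{\omega}}

\title{Distributed Submodular Maximization over Matroids\\ without Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to select a representative subset from distributed data is to let each machine nominate a few elements and then choose among the nominees. If the objective is monotone submodular, at most $k$ elements may be chosen, and the data is split arbitrarily, this loses a factor of about $\sqrt k$. We ask what it loses under a matroid constraint of rank $k$. With at least $k$ machines and $\kappa\ge k$ nominees per machine, we prove that the best possible loss is
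\[
\Theta\Big(\sqrt k+\frac{k\log\log\kappa}{\log\kappa}\Big).
\]
Messages of polynomial size therefore improve on the best single element by only a factor $\Theta(\log k/\log\log k)$ in the worst case, and a loss of $O(\sqrt k)$ takes $2^{\Theta(\sqrt k\log k)}$ nominees. The upper bound is attained by a branching version of the greedy algorithm. We also show that the two standard applications behave differently. For Gaussian process information gain under a binary matroid, every protocol with polynomial messages loses $k^{1-o(1)}$. For exemplar based clustering under any matroid, a polynomial-time protocol with polynomial messages loses only $O(k^{1/2+\varepsilon})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Choosing cluster exemplars, an active set for a kernel method, or a summary of a corpus amounts to maximizing a monotone submodular function. The chosen set often has to respect quotas or independence requirements, and these are usually modeled by a matroid. When the candidates are spread over $m$ machines, the \textsc{GreeDi} protocol of \citet{mksk} solves the problem on each machine, collects the local solutions, and solves it once more on their union.

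Let $k$ be the largest size of a feasible set. \citet[Section~5.3]{mksk} prove that, for any hereditary constraint and any partition of the data, distributing the computation costs at most a factor $\min(m,k)$. With many machines this is no better than the guarantee of the best single element. Two improvements soon followed. If the data is first shuffled at random, the loss is constant for cardinality and matroid constraints. If the data stays where it is and the constraint is a cardinality bound, the loss is $O(\sqrt k)$ \citep{benw}.

This leaves matroid constraints on data that cannot be shuffled, for instance because it is stored at the sites that produced it. Greedy algorithms handle matroids about as well as cardinality bounds, so one might expect a loss of $\sqrt k$ again, perhaps with somewhat longer messages. We show that this is false. The original bound $\min(m,k)$ is close to optimal for every protocol with messages of polynomial size. Our results are as follows.
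\begin{itemize}
\item We determine the optimal loss up to a constant factor for every message size $\kappa\ge k$ when $m\ge k$. For polynomial $\kappa$ it is $\Theta(k\log\log k/\log k)$. To our knowledge the previous bounds were $O(k)$ and $\Omega(\sqrt k/\log k)$.
\item For $m<k$ we show that the factor $m$ of \textsc{GreeDi} is optimal up to $O(\log\kappa/\log\log\kappa)$.
\item We show that a loss of $k^{1-o(1)}$ already occurs for active set selection, with an explicit kernel and an explicit binary matroid.
\item We give a protocol for exemplar based clustering, and more generally for weighted coverage functions, that loses $O(k^{1/2+\varepsilon})$ under every matroid.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} sets up the model. Section~\ref{sec:main} treats general objectives, and Section~\ref{sec:apps} treats the two applications. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

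\section{Background and Related Work}\label{sec:related}

\subsection{Arbitrary Partitions}
The sets sent by the machines are \emph{composable core-sets} in the sense of \citet{immm}. They show that core-sets of polynomial size lose $\Omega(\sqrt k/\log k)$ for maximum coverage with a cardinality constraint. \citet{benw} nearly match this by proving that \textsc{GreeDi} achieves a $(1-1/e)/(2\sqrt k)$ fraction of the optimum on every partition. Bipartite matching is a special case of our problem, and its simultaneous protocols are well understood \citep{konrad,akly}. It is solved exactly with $O(k^2)$ edges per machine, so it gives no lower bound for longer messages. From these works we take the plan of hiding a useful element on each machine among decoys that are useless after merging. Hiding by a random rotation was used for determinant maximization by \citet{imor}.

\subsection{Random Partitions and Streams}
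Constant factors for random partitions are due to \citet{benw} and \citet{mz}. The former obtain $1/4$ under a matroid constraint. Constant factors are also possible in one pass over an adversarial stream \citep{ck,flnsz}, where the optimal ratio for matroids was recently settled by \citet{hmm}. Machines that speak one after another can simulate a streaming algorithm. Our lower bounds thus depend on both the arbitrary partition and the simultaneous messages.

\subsection{Representative Sets and Ramsey Constructions}
\citet{hw} build representative sets of exponential size for general matroids by branching on whether the current best element is spanned by an unknown solution. Algorithm~\ref{alg:branch} interleaves this branching with greedy selection. \citet{hkkt} obtain polynomial kernels for linear objectives when all but one of the matroids are, for example, partition or graphic matroids. Both works preserve the optimum exactly, which bounded messages cannot do for general submodular objectives.

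Our general lower bound uses a matroid with many prescribed flats. We verify its axioms by uncrossing, with a separate argument for small intersections, in the spirit of \citet{bh}. The instance for information gain uses one polynomial over the reals and one over $\F_2$. This is the device behind the Ramsey graphs of \citet{fw}, in the form described by \citet{gopalan}. The use of tuples of points in our protocol for coverage is inspired by dependent random choice \citep{fs}.

\section{Submodular Maximization under a Matroid Constraint}\label{sec:problem}

\subsection{Greedy Selection}
Let $V$ be a finite set. We write $S+e$ for $S\cup\{e\}$ and $f(e\mid S)$ for $f(S+e)-f(S)$. A \emph{polymatroid function} is a monotone submodular function $f:2^V\to\R$ with $f(\emptyset)=0$. Matroid rank functions are exactly the integer-valued polymatroid functions that are at most one on singletons. In a matroid $\M$, the closure $\cl(S)$ consists of the elements whose addition does not increase the rank of $S$. A \emph{flat} is a set equal to its closure.

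An instance consists of a polymatroid function $f$ and a matroid $\M$ of rank at most $k$. Its optimum is $\OPT=\max\{f(S):S\text{ independent in }\M\}$. The \emph{matroid greedy algorithm} repeatedly adds an element of largest marginal gain among those that keep the set independent, until none is left. An \emph{$\ell$-step greedy set} of $V'\subseteq V$ is obtained by adding, $\ell$ times, a new element of $V'$ of largest marginal gain, ignoring the matroid. If $|V'|\le\ell$, this set is $V'$ itself. Ties are always broken arbitrarily.

\subsection{Two-Round Protocols}
The ground set is partitioned into $V_1,\dots,V_m$, and parts may be empty. Machine $i$ knows $k$, $m$, and the restrictions of $f$ and $\M$ to $V_i$. If the elements have explicit descriptions, such as feature vectors, it also sees those of $V_i$. It sends a set $C_i\subseteq V_i$ of at most $\kappa$ elements. A coordinator then outputs an independent subset $X$ of $B=\bigcup_i C_i$. The machines may share random bits. \textsc{GreeDi} is such a protocol with $\kappa=k$.

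\begin{definition}
A protocol has \emph{loss} at most $\lambda$ if $\mathbb{E}f(X)\ge\OPT/\lambda$ for every instance and every partition. We write $\Lambda(m,k,\kappa)$ for the infimum of the losses of all protocols.
\end{definition}

Our lower bounds apply to the best independent subset of $B$. They hold with unlimited computation, and even if the coordinator is told the whole instance. Throughout, we put
\[
\mu=\min(m,k),\qquad L(x)=\max\{\ell\in\mathbb{Z}_{\ge1}:\ell^\ell\le x\}\quad(x\ge1).
\]
Thus $L(x)=\Theta(\log x/\log\log x)$ as $x\to\infty$.

\subsection{Applications}\label{sec:examples}
We consider the two objectives studied by \citet{mksk}.

\paragraph{Active set selection.} For a Gaussian process with kernel matrix $K$ and noise variance $\sigma^2$, the \emph{information gain} of $S$ is $f(S)=\frac12\ln\det(I+\sigma^{-2}K_S)$.

\paragraph{Exemplar based clustering.} For a dissimilarity $l$ and a phantom exemplar $e_0$, the utility of $S$ is the reduction in clustering cost,
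\[
f(S)=\frac1{|V|}\sum_{v\in V}\Big(l(e_0,v)-\min_{e\in S+e_0}l(e,v)\Big).
\]
This is a \emph{weighted coverage function}: there are a finite set $\Omega$, positive weights $\nu$ on it, and sets $P_e\subseteq\Omega$ with $f(S)=\nu(\bigcup_{e\in S}P_e)$. To see this, cut $[0,\infty)$ for each $v$ at the positive numbers among $l(e_0,v)-l(e,v)$, $e\in V$. Make each bounded piece a point of $\Omega$, with weight equal to its length divided by $|V|$. Let $P_e$ contain the pieces for $v$ that lie below $l(e_0,v)-l(e,v)$. Then $|\Omega|\le|V|^2$. We assume that machine $i$ knows $P_e$ for $e\in V_i$, so the objective is evaluated globally.

\section{The Optimal Loss of Two-Round Protocols}\label{sec:main}

Our main result is the following tradeoff.

\begin{theorem}\label{th:main}
For all $m\ge k$ and $\kappa\ge k$,
\[
\Lambda(m,k,\kappa)=\Theta\Big(\sqrt k+\frac{k}{L(\kappa)}\Big),
\]
where the implied constants are absolute.
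\end{theorem}

\subsection{A Branching Greedy Protocol}
Under a cardinality constraint, a local greedy set stands in for the elements that were discarded. If a discarded element is valuable to the coordinator, then some member of the greedy set has a share of that value. Under a matroid constraint the coordinator may be unable to add that member, because it lies in the flat spanned by the current solution. The machine does not know this flat.

Algorithm~\ref{alg:branch} therefore prepares a greedy set outside \emph{every} flat of small rank. Whenever it finds the best remaining element, it explores two possibilities. Either the element is usable and joins the greedy set $P$, or it lies in the unknown flat and joins a set $Z$ whose closure is excluded from then on.

\begin{algorithm}[t]
\caption{Branching greedy with parameter $\ell$}\label{alg:branch}
\begin{algorithmic}[1]
\STATE Each machine $i$ sets $C_i=\emptyset$, calls $\textsc{Branch}(\emptyset,\emptyset)$, and sends $C_i$.
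\STATE The coordinator runs the matroid greedy algorithm on $B=\bigcup_iC_i$.
\end{algorithmic}
\smallskip
$\textsc{Branch}(P,Z)$:
\begin{algorithmic}[1]
\STATE If $|P|=\ell$, or $|Z|=\ell^2$, or $V_i\subseteq P\cup\cl(Z)$, return.
\STATE Choose $u\in V_i\setminus(P\cup\cl(Z))$ maximizing $f(u\mid P)$, and add $u$ to $C_i$.
\STATE Call $\textsc{Branch}(P+u,Z)$ and $\textsc{Branch}(P,Z+u)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
For every $m$ and every integer $1\le\ell\le\sqrt k$, Algorithm~\ref{alg:branch} sends at most $\ell^{2\ell}$ elements per machine and has loss at most $1+3k/\ell$. Machine $i$ makes $O(\ell^{2\ell}|V_i|)$ value and independence queries.
\end{theorem}

With the $k$ elements per machine that \textsc{GreeDi} sends, this gives loss $O(k\log\log k/\log k)$ in polynomial time. For partition matroids no branching is needed.

\begin{proposition}\label{prop:partition}
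For partition matroids there is a protocol with $\kappa=k\lceil\sqrt k\rceil$ and loss at most $2\sqrt k+3$.
\end{proposition}

\subsection{A Matching Lower Bound}
For general matroids, the exponential message size in Theorem~\ref{th:upper} is necessary.

\begin{theorem}\label{th:lower}
For all $m$, $k$ and $\kappa\ge k$,
\[
\Lambda(m,k,\kappa)\ge\max\Big\{\frac{\mu}{433\,L(\mu\kappa/k)},\ \frac{\sqrt\mu}{4}\Big\}.
\]
\end{theorem}

The second term is the familiar obstruction for cardinality constraints \citep{immm}, which we include for completeness. For the first term, each machine receives $N=\ell^{\Theta(\ell)}$ elements, one of which is secretly useful. Every other element is either \emph{redundant} or \emph{blocked}. The redundant elements of all machines together have value $O(\ell)$. The blocked elements of all machines together have rank $O(\ell^2)$, and each adds only $1/\ell$ beyond a shared value of $O(\ell)$.

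The difficulty is that the machine's own view must be the same for all $N$ choices of the useful element, although each choice divides the other elements differently. We choose these divisions at random. Lemma~\ref{lem:compress} then realizes all of them in a single local objective of value $O(\ell)$ and a single local matroid of rank $O(\ell^2)$.

\section{Information Gain and Exemplar Based Clustering}\label{sec:apps}

\subsection{Active Set Selection}
The instances behind Theorem~\ref{th:lower} are given by oracles. Almost the same loss occurs when the objective and the constraint are given by formulas known to every machine. Let each element carry a feature vector $x$ of norm at most one and a label vector over $\F_2$. A set is feasible if its labels are linearly independent.

\begin{theorem}\label{th:gp}
Let $f$ be the information gain with kernel $\langle x,x'\rangle$ and $\sigma=1$. For $\kappa\ge\max(k,16)$, every protocol has loss at least
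\[
\mu\cdot\exp\big(-O(\sqrt{\log\kappa}\,\log\log\kappa)\big)
\]
on instances whose features and labels have dimension at most $k$. The same holds for the squared exponential kernel $\exp(-\|x-x'\|^2/2\mu)$ with $\sigma^2=1/\mu$.
\end{theorem}

For $m\ge k$ and polynomial $\kappa$, this bound is $k^{1-o(1)}$.

\subsection{Exemplar Based Clustering}
Coverage functions allow a machine to compare elements through the points they share. Fix an integer $j\ge1$ and a scale $\tau>0$. Give a tuple $\tup=(\omega_1,\dots,\omega_j)\in\Omega^j$ the weight $\nu(\tup)=\prod_c\nu(\omega_c)$.

\begin{definition}\label{def:novel}
Let $C\subseteq V$ and $e\in V$. A tuple $\tup\in P_e^j$ is \emph{new} for $e$ if
\[
e\notin\cl(\{u\in C:\tup\in P_u^j\}).
\]
The element $e$ is \emph{$\tau$-novel} for $C$ if there is a nonnegative measure $y$ on its new tuples, of total mass at least $1/2$, such that $y(\tup)\le\nu(\tup)/\tau^j$ for all $\tup$ and each of the $j$ coordinate marginals of $y$ is at most $\nu/\tau$ pointwise.
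\end{definition}

Novelty is tested by a linear program with at most $|\Omega|^j$ variables. Algorithm~\ref{alg:cover} keeps novel elements as long as they fit into a fixed number of independent sets. Its parameter $W$ is a guess of the value that the coordinator will reach.

\begin{algorithm}[t]
\caption{Protocol for weighted coverage with parameter $j$}\label{alg:cover}
\begin{algorithmic}[1]
\STATE Each machine $i$ sends a feasible singleton of largest value $v_i$. If it has none of positive value, it sends nothing and stops.
\STATE It also sends $\textsc{Filter}(\tau,W)$ for all $\tau,W\in\{2^c:c\in\mathbb{Z}\}$ with $\tau\le v_i\le W\le\sqrt k\,\tau$.
\STATE The coordinator runs the matroid greedy algorithm on all elements received.
\end{algorithmic}
\smallskip
$\textsc{Filter}(\tau,W)$:
\begin{algorithmic}[1]
\STATE Let $s=\lfloor4k(W/\tau)^j\rfloor$ and $I_0=\dots=I_s=\emptyset$. Write $C$ for $I_0\cup\dots\cup I_s$.
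\STATE For each $e\in V_i$ in turn: if $e$ is $\tau$-novel for the current $C$ and some $I_c+e$ is independent, add $e$ to one such $I_c$.
\STATE Return $C$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:cover}
For every weighted coverage function, every matroid and every $m$, Algorithm~\ref{alg:cover} sends at most $6k^{2+j/2}\log_2^2(2k)$ elements per machine and has loss at most
\[
1+8j+7\sqrt k\,(8k)^{1/(2j)}.
\]
For fixed $j$ it runs in polynomial time.
\end{theorem}

Taking $j=\lceil1/(2\varepsilon)\rceil$ for a fixed $\varepsilon>0$ gives loss $O(k^{1/2+\varepsilon})$ with polynomial messages. The exponent $1/2$ cannot be lowered \citep{immm}. Taking $j=\lceil\log_28k\rceil$ gives loss $O(\sqrt k)$ with $k^{O(\log k)}$ elements, whereas general objectives need $2^{\Theta(\sqrt k\log k)}$. Table~\ref{tab} collects the bounds.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
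\hline
Objective & Constraint & Loss & Source\\ \hline\hline
any & cardinality & $O(\sqrt k)$ & \citet{benw}\\
any & partition matroid & $O(\sqrt k)$ & Proposition~\ref{prop:partition}\\
exemplar based clustering & any matroid & $O(k^{1/2+\varepsilon})$ & Theorem~\ref{th:cover}\\
information gain & binary matroid & $k^{1-o(1)}$ & Theorem~\ref{th:gp}\\
any & any matroid & $\Theta(k\log\log k/\log k)$ & Theorem~\ref{th:main}\\ \hline
\end{tabular}
\caption{Loss on arbitrary partitions, with $m\ge k$ and messages of size polynomial in $k$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conclusion}
Under a matroid constraint, a random shuffle of the data is worth a factor of almost $k$ in the worst case, and no polynomial increase in message size makes up for it. This holds for active set selection, while exemplar based clustering behaves almost as it does under a cardinality constraint. Two gaps remain. For $m<k$, our lower bound and the $O(m)$ guarantee of \textsc{GreeDi} differ by a factor of up to $O(L(m\kappa/k))$. For coverage functions, we do not know whether messages of polynomial size achieve loss $O(\sqrt k)$.

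\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}

We first record standard facts about the coordinator. Let $X_t$ consist of its first $t$ choices, with $X_t=X$ once it has stopped, and let $\delta_t=f(X_t)-f(X_{t-1})$. Then $\delta_1\ge\delta_2\ge\dots\ge0$ and $\sum_{t\le k}\delta_t=f(X)$. Moreover,
\begin{equation}\label{eq:gain}
f(u\mid X_{t-1})\le\delta_t\qquad\text{for all }u\in B\setminus\cl(X_{t-1}).
\end{equation}
An optimal set $O$ can be ordered as $o_1,o_2,\dots$ so that
\begin{equation}\label{eq:order}
o_t\notin\cl(X_{t-1}).
\end{equation}
Indeed, choose $o_t$ for $t=|O|,\dots,1$. The $t$ remaining elements are independent, so one of them lies outside a flat of rank at most $t-1$. By monotonicity and submodularity,
\begin{equation}\label{eq:opt}
\OPT\le f(X)+\sum_{t\le|O|}f(o_t\mid X).
\end{equation}

\begin{lemma}\label{lem:transfer}
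Let $P$ be an $\ell$-step greedy set of $V'$, let $Y\subseteq V$, and let $\delta\ge0$. If $f(u\mid Y)\le\delta$ for all $u\in P$, then $f(o\mid Y)\le(\ell+1)\delta+f(Y)/\ell$ for all $o\in V'$.
\end{lemma}
\begin{proof}
This is clear for $o\in P$. Otherwise $|P|=\ell$, and each greedy step gained at least $f(o\mid P)$. Hence $f(o\mid P)\le f(P)/\ell$. Also $f(P)\le f(Y\cup P)\le f(Y)+\ell\delta$. Therefore
\[
f(o\mid Y)\le f(Y\cup P)-f(Y)+f(o\mid P)\le\ell\delta+\frac{f(Y)+\ell\delta}{\ell}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:branch}
For every flat $F$ of $\M$ of rank less than $\ell^2$, the set $C_i$ contains an $\ell$-step greedy set of $V_i\setminus F$.
\end{lemma}
\begin{proof}
We follow one path in the recursion, maintaining that $Z\subseteq F$ and that $P\subseteq C_i$ is the result of $|P|$ greedy steps on $V_i\setminus F$. Suppose the current call chooses $u$. If $u\in F$, move to $(P,Z+u)$. Otherwise move to $(P+u,Z)$. In the second case $u$ is a valid greedy choice, because $\cl(Z)\subseteq F$ and so $u$ maximizes the gain over a superset of $V_i\setminus(F\cup P)$.

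The path ends at a call that returns at once. The set $Z$ is independent and lies in $F$, so $|Z|<\ell^2$. Hence at that call either $|P|=\ell$ or $P=V_i\setminus F$.
\end{proof}

Fix $t\le|O|$ and put $t'=\min(t,\ell^2)$. The flat $F=\cl(X_{t'-1})$ has rank less than $\ell^2$, and $o_t\notin F$ by \eqref{eq:order}. Let $o_t\in V_i$. By Lemma~\ref{lem:branch}, $B\setminus F$ contains an $\ell$-step greedy set of $V_i\setminus F$. Now \eqref{eq:gain} and Lemma~\ref{lem:transfer} give
\[
f(o_t\mid X)\le f(o_t\mid X_{t'-1})\le(\ell+1)\delta_{t'}+f(X)/\ell .
\]
Since the $\delta_t$ are nonincreasing and $\ell^2\le k$, we have $\sum_{t\le k}\delta_{\min(t,\ell^2)}\le(k/\ell^2)f(X)$. So \eqref{eq:opt} yields
\[
\OPT\le\Big(1+\frac{(\ell+1)k}{\ell^2}+\frac k\ell\Big)f(X)\le\Big(1+\frac{3k}\ell\Big)f(X).
\]

It remains to count calls. Let $T(x,y)$ be the largest number of choices made by a call with $\ell-|P|=x$ and $\ell^2-|Z|=y$, including its descendants. Then $T(x,0)=T(0,y)=0$ and $T(x,y)\le1+T(x-1,y)+T(x,y-1)$. Hence $T(\ell,\ell^2)\le\binom{\ell^2+\ell}{\ell}-1$. This equals $1$ for $\ell=1$ and $14$ for $\ell=2$. For $\ell\ge3$ it is at most $\ell^{2\ell}(1+1/\ell)^\ell/\ell!$. In all cases it is at most $\ell^{2\ell}$. Each call makes $O(|V_i|)$ queries. \qed

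\subsection{Proof of Proposition~\ref{prop:partition}}
Let $\ell=\lceil\sqrt k\rceil$. The matroid has at most $k$ nonempty classes of positive capacity. For each of them, a machine sends an $\ell$-step greedy set of its elements in that class. The coordinator runs the matroid greedy algorithm.

By \eqref{eq:order}, the class of $o_t$ is not full in $X_{t-1}$. Each element of $B$ in that class thus either belongs to $X_{t-1}$ or can be added to it, and in both cases its gain is at most $\delta_t$. Lemma~\ref{lem:transfer} gives $f(o_t\mid X)\le(\ell+1)\delta_t+f(X)/\ell$. By \eqref{eq:opt}, the loss is at most $2+\ell+k/\ell\le2\sqrt k+3$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

For polymatroid functions $g,h$ on a set $E$, call $g$ a \emph{quotient} of $h$ if $g(e\mid S)\le h(e\mid S)$ for all $e$ and $S$. The first lemma finds one function of small total value that has many prescribed quotients.

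\begin{lemma}\label{lem:compress}
Let $d\ge1$ be an integer, and let $(g_z)$ be a finite nonempty family of polymatroid functions on $E$ with values in $[0,1]$. Suppose that for every $T\subseteq E$ with $|T|=d$, at most $d$ indices $z$ have $g_z(T)<1$. Then there is a polymatroid function $h$ on $E$ such that $h(E)\le3d$, every singleton has value $1$, and every $g_z$ is a quotient of $h$. If the $g_z$ are integer-valued, then $h$ is a matroid rank function.
\end{lemma}
\begin{proof}
The function $\varphi(T)=\sum_z(1-g_z(T))$ is nonnegative, nonincreasing and supermodular, and $\varphi(T)\le d$ whenever $|T|\ge d$. Put $w(T)=|T|+\varphi(T)-3d$. Then $w$ is supermodular, and
\begin{equation}\label{eq:w}
|T|-3d\le w(T)\le|T|-2d\qquad\text{whenever }|T|\ge d.
\end{equation}
Define
\[
\eta(S)=\max\big(\{0\}\cup\{w(T):T\subseteq S,\ |T|\ge d\}\big),\qquad h(S)=|S|-\eta(S).
\]
If $\eta(S)>0$, call a maximizing $T$ a \emph{witness} for $S$. By \eqref{eq:w}, a witness has more than $2d$ elements. So $h(S)=|S|$ for $|S|\le2d$. The lower bound in \eqref{eq:w} gives $h(E)\le3d$.

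To show that $h$ is submodular, we prove $\eta(S_1)+\eta(S_2)\le\eta(S_1\cup S_2)+\eta(S_1\cap S_2)$. Since $\eta$ is nonnegative and monotone, we may assume that both terms on the left are positive, with witnesses $T_1$ and $T_2$. If $|T_1\cap T_2|\ge d$, the inequality follows from the supermodularity of $w$. Otherwise \eqref{eq:w} gives
\[
\eta(S_1\cup S_2)\ge w(T_1\cup T_2)\ge|T_1|+|T_2|-4d\ge w(T_1)+w(T_2).
\]

Finally, let $e\notin S$ and fix $z$. If $\eta(S+e)=\eta(S)$, then $h(e\mid S)=1\ge g_z(e\mid S)$. Otherwise $S+e$ has a witness of the form $T+e$ with $T\subseteq S$ and $|T|\ge2d$. Then
\[
h(e\mid S)\ge1-w(T+e)+w(T)=\varphi(T)-\varphi(T+e)\ge g_z(e\mid T)\ge g_z(e\mid S).
\]
So $h$ is monotone and has $g_z$ as a quotient. It is integer-valued if the $g_z$ are.
\end{proof}

The second lemma joins copies of $h$ in a way that no single copy can detect. Its submodularity claim is a standard fact about minima \citep{lovasz}.

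\begin{lemma}\label{lem:glue}
Let $h$ be a polymatroid function on $E$ with $h(E)\le c$, and let $g_1,\dots,g_\mu$ be quotients of $h$. For $S\subseteq[\mu]\times E$, let $S_i=\{e:(i,e)\in S\}$ and
\[
H(S)=\min\Big\{\sum_ih(S_i),\ c+\sum_ig_i(S_i)\Big\}.
\]
Then $H$ is a polymatroid function, and its restriction to each $\{i\}\times E$ is $h$. If $c$ is an integer and $h,g_1,\dots,g_\mu$ are matroid rank functions, then so is $H$.
\end{lemma}
\begin{proof}
Write $H=\min\{\alpha,\beta\}$. Both $\alpha$ and $\beta$ are monotone submodular, and $\alpha-\beta$ is monotone. The submodular inequality for $S,T$ is immediate if the same function attains the minimum at both sets. If $H(S)=\alpha(S)$ and $H(T)=\beta(T)$, then
\[
\alpha(S)-\alpha(S\cap T)\ge\beta(S)-\beta(S\cap T)\ge\beta(S\cup T)-\beta(T).
\]
So $H(S)+H(T)\ge\alpha(S\cap T)+\beta(S\cup T)\ge H(S\cap T)+H(S\cup T)$. Within one copy we have $\alpha\le c\le\beta$, so $H$ restricts to $h$. In the matroid case, $H$ is integer-valued and at most one on singletons.
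\end{proof}

The third lemma specifies the set $F_z$ of elements that are blocked when $z$ is the useful one.

\begin{lemma}\label{lem:random}
Let $N\ge2$ and $\ell$ be positive integers with $\ell^\ell\ge N^6$, and let $E=[N]$. There are sets $F_z\subseteq E\setminus\{z\}$, for $z\in E$, such that:
\begin{enumerate}
\item[(i)] every $T\subseteq E$ of size $2\ell^2$ is contained in $F_z$ for at most $2\ell^2$ indices $z$;
\item[(ii)] for every $T\subseteq E$ of size $2\ell$, at most $2\ell$ indices $z\notin T$ have $|T\cap F_z|<\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Independently for every ordered pair $e\ne z$, leave $e$ out of $F_z$ with probability $p=1/(4\sqrt\ell)$. If $|T|=2\ell^2$, then, using $\sqrt\ell\ge\ln\ell$,
\[
\Pr[T\subseteq F_z]\le\exp(-2p\ell^2)=\exp(-\ell^{3/2}/2)\le\ell^{-\ell/2}\le N^{-3}.
\]
If $|T|=2\ell$ and $z\notin T$, then
\[
\Pr[|T\cap F_z|<\ell]\le\binom{2\ell}{\ell}p^\ell\le(4p)^\ell=\ell^{-\ell/2}\le N^{-3}.
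\]
These events are independent for different $z$. Let $d=2\ell^2$ in case (i) and $d=2\ell$ in case (ii). A union bound over $T$ and over sets of $d$ indices shows that the property fails with probability at most $N^{2d}N^{-3d}\le1/4$. So both properties hold for some choice.
\end{proof}

We now prove the first bound of the theorem. It is trivial for $\mu=1$, so let $\mu\ge2$. Set
\[
a=\lfloor k/\mu\rfloor,\qquad s=\mu\kappa/k,\qquad t=L(s)+1,\qquad N=t^{3t},\qquad\ell=18t.
\]
Then $\ell^\ell\ge N^6$. Since $s\ge\mu\ge2$ and $a\ge k/(2\mu)$, we also have
\begin{equation}\label{eq:N}
\mu\kappa/a\le2\mu s\le s^3\le N.
\end{equation}

\paragraph{The local instance.} Take the sets $F_z$ from Lemma~\ref{lem:random} and define polymatroid functions on $E$ by
\[
r_z(S)=\mathbf 1[S\not\subseteq F_z],\qquad
g_z(S)=\min\Big\{1,\ \mathbf 1[z\in S]+\frac{|S\cap F_z|}{\ell}\Big\}.
\]
By (i) and Lemma~\ref{lem:compress}, all $r_z$ are quotients of one matroid rank function $\bar r$ with $\bar r(E)\le6\ell^2$. By (ii) and Lemma~\ref{lem:compress}, all $g_z$ are quotients of one polymatroid function $h$ with $h(E)\le6\ell$. Both $\bar r$ and $h$ equal $1$ on singletons.

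\paragraph{One block.} Choose $z_1,\dots,z_\mu\in E$ independently and uniformly. On $[\mu]\times E$ define
\begin{align*}
f(S)&=\min\Big\{\sum_ih(S_i),\ 6\ell+\sum_ig_{z_i}(S_i)\Big\},\\
r(S)&=\min\Big\{\mu,\ \sum_i\bar r(S_i),\ 6\ell^2+\sum_ir_{z_i}(S_i)\Big\}.
\end{align*}
By Lemma~\ref{lem:glue}, $f$ is a polymatroid function and $r$ is the rank function of a matroid truncated to rank $\mu$. Machine $i$ receives $\{i\}\times E$. It sees the functions $h$ and $\min\{\mu,\bar r\}$, whatever $z_1,\dots,z_\mu$ are.

Call $(i,z_i)$ \emph{hidden}, and call $(i,e)$ \emph{blocked} if $e\in F_{z_i}$. The set of all hidden elements has $r=f=\mu$, so it is independent and has value $\mu$. Every set of blocked elements has rank at most $6\ell^2$. An independent set $S$ therefore contains at most $6\ell^2$ blocked elements. If it also contains $b$ hidden elements, then
\begin{equation}\label{eq:block}
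f(S)\le6\ell+b+6\ell^2/\ell=12\ell+b.
\end{equation}

\paragraph{The full instance.} Take $a$ disjoint blocks with independent hidden elements. Add their objectives and take the direct sum of their matroids. Machine $i\le\mu$ receives its part of every block, and any other machines receive nothing. The rank is $a\mu\le k$, and $\OPT\ge a\mu$.

Fix the random bits of the protocol. The messages do not depend on which elements are hidden, and each element sent is hidden with probability $1/N$. By \eqref{eq:N}, $B$ contains at most $\mu\kappa/N\le a$ hidden elements in expectation. By \eqref{eq:block}, its best independent subset has expected value at most $a(12\ell+1)$. Averaging over the random bits, the same bound holds for some fixed choice of the hidden elements. On that instance the loss is at least
\[
\frac{\mu}{12\ell+1}=\frac{\mu}{216t+1}\ge\frac{\mu}{433\,L(s)}.
\]

\paragraph{The second bound.} Now let $\ell=\lceil\sqrt\mu\rceil$ and $E=[\mu\kappa]$. Put $h(S)=\min\{|S|,\ell\}$ and $g_z(S)=\min\{1,\mathbf 1[z\in S]+|S|/\ell\}$. Each $g_z$ is a quotient of $h$, since its gains are at most $1$ and vanish once $|S|\ge\ell$. Apply Lemma~\ref{lem:glue} with $c=\ell$ and uniformly random $z_1,\dots,z_\mu$, and impose the uniform matroid of rank $\mu$. The hidden elements have value $\mu$, and in expectation at most one of them is sent. The best feasible subset of $B$ thus has expected value at most $\ell+1+\mu/\ell\le4\sqrt\mu$. \qed

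\subsection{Proof of Theorem~\ref{th:main}}
For the upper bound, apply Theorem~\ref{th:upper} with $\ell=\min\{\lfloor\sqrt k\rfloor,L(\sqrt\kappa)\}$. Then $\ell^{2\ell}\le\kappa$, and $L(\sqrt\kappa)=\Theta(L(\kappa))$. The lower bound is Theorem~\ref{th:lower} with $\mu=k$. \qed

\subsection{Proof of Theorem~\ref{th:gp}}

Let $q$ be the smallest power of two with $2^{q^2}\ge\mu\kappa$, so that $q=O(\sqrt{\log\kappa})$. Let $E=\{0,1\}^{q^2}$. For $e\in E$, let $v(e)\in\{0,1\}^D$ list the values at $e$ of all multilinear monomials of degree at most $q$. Here $D=\sum_{c\le q}\binom{q^2}{c}\le(3q)^q$. We regard $v(e)$ both as a real vector and as a vector over $\F_2$. The following lemma is the Frankl--Wilson construction with a bound on the coefficients.

\begin{lemma}\label{lem:fw}
For every $z\in E$ there are $a_z\in\R^D$ with $\|a_z\|\le8^q$ and $b_z\in\F_2^D$ such that $\langle a_z,v(z)\rangle=1$ over $\R$ and $\langle b_z,v(z)\rangle=1$ over $\F_2$, while for every $e\ne z$ at least one of $\langle a_z,v(e)\rangle$ and $\langle b_z,v(e)\rangle$ is zero.
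\end{lemma}
\begin{proof}
Let $\Delta(e)$ be the Hamming distance from $e$ to $z$. It is a sum of $q^2$ bits, each of the form $e_c$ or $1-e_c$. Let $a_z$ be the coefficient vector of the multilinear reduction of
\[
\prod_{c=1}^q\Big(1-\frac{\Delta(e)}{cq}\Big).
\]
This polynomial has degree $q$, equals $1$ at $z$, and vanishes when $\Delta(e)$ is a positive multiple of $q$. The absolute values of the coefficients of the $c$th factor sum to at most $1+2q/c$. Hence $\|a_z\|\le\|a_z\|_1\le\prod_{c=1}^q(1+2q/c)=\binom{3q}{q}\le8^q$.

The quantity $\binom{\Delta(e)}{2^c}$ is the elementary symmetric polynomial of degree $2^c$ in the same $q^2$ bits. By Lucas' theorem, its parity is the $c$th binary digit of $\Delta(e)$. So over $\F_2$ the polynomial
\[
\prod_{0\le c<\log_2q}\Big(1+\binom{\Delta(e)}{2^c}\Big)
\]
has degree at most $q-1$ and equals $1$ exactly when $q$ divides $\Delta(e)$. Let $b_z$ be the coefficient vector of its multilinear reduction.
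\end{proof}

For the linear kernel we show that the loss is at least
\begin{equation}\label{eq:gp}
\frac{\mu}{8\cdot64^qD^2\ln(1+\mu)},
\end{equation}
which has the claimed form. If $D\ge\mu/2$, this is less than $1$ and there is nothing to prove. So assume $D<\mu/2$. Put $n=\lceil\mu/2\rceil$, and note that $D-1+n\le\mu\le k$.

\paragraph{The instance.} Choose $z_1,\dots,z_n\in E$ independently and uniformly. For each $i\le n$, fix two linear maps:
\begin{itemize}
\item an isometry $\Phi_i:\R^D\to\R^{D-1}\oplus\R^n$ that maps $a_{z_i}^\perp$ onto the first summand, and $a_{z_i}/\|a_{z_i}\|$ to the $i$th unit vector of the second;
\item an injection $\Psi_i:\F_2^D\to\F_2^{D-1}\oplus\F_2^n$ that maps the kernel of $\langle b_{z_i},\cdot\rangle$ onto the first summand, and $v(z_i)$ to the $i$th unit vector of the second.
\end{itemize}
Independently of all this, let $Q$ be a uniformly random orthogonal matrix and $A$ a uniformly random invertible matrix over $\F_2$, both of order $D-1+n$. Machine $i\le n$ receives the elements $(i,e)$, $e\in E$, with
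\[
\text{feature }\ Q\Phi_iv(e)/\sqrt D\qquad\text{and label }\ A\Psi_iv(e).
\]
All features have norm at most one. Given $z_1,\dots,z_n$, the maps $Q\Phi_i$ and $A\Psi_i$ are a uniformly random isometry and an independent uniformly random injection. So the input of machine $i$ is independent of $z_i$. Call $(i,z_i)$ \emph{hidden}. The expected number of hidden elements in $B$ is at most $n\kappa/|E|\le1$.

\paragraph{The optimum.} Write $G_S$ for the Gram matrix of the features of $S$, and let $O$ be the set of hidden elements. Their labels are linearly independent. The component of $\Phi_iv(z_i)$ in the second summand is $1/\|a_{z_i}\|$ times the $i$th unit vector. Hence $G_O\succeq\theta I$ with $\theta=64^{-q}/D$, and
\[
\OPT\ge\frac n2\ln(1+\theta)\ge\frac{\mu\theta}{8}.
\]

\paragraph{The protocol.} Let $S$ be a feasible set with $b$ hidden elements, so $|S|\le\mu$. By Lemma~\ref{lem:fw}, every other element of $S$ has its label in $A(\F_2^{D-1}\oplus0)$ or its feature in $Q(\R^{D-1}\oplus0)$. By feasibility there are at most $D-1$ elements of the first kind. So $G_S$ has rank at most $2D-2+b$. Its eigenvalues are at most its trace, which is at most $\mu$. Thus $f(S)\le\frac12(2D-2+b)\ln(1+\mu)$. The best feasible subset of $B$ therefore has expected value at most $D\ln(1+\mu)$. Fixing an instance by averaging proves \eqref{eq:gp}.

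\paragraph{The squared exponential kernel.} We use the same instance. Expanding $\exp(\langle x,x'\rangle/\mu)$ in a power series gives
\[
K_S=U\,(J+G_S/\mu+R)\,U.
\]
Here $J$ is the all-ones matrix, and $U$ is diagonal with entries $\exp(-\|x\|^2/2\mu)$, so $I/3\preceq U^2\preceq I$. The remainder $R$ is positive semidefinite by the Schur product theorem, and its diagonal entries are at most $\mu^{-2}$.

With $\sigma^{-2}=\mu$ we get $\sigma^{-2}K_O\succeq UG_OU\succeq(\theta/3)I$, so $\OPT\ge\mu\theta/24$. For feasible $S$, the matrix $\sigma^{-2}K_S$ is a sum $M_1+M_2$ of positive semidefinite matrices. The first has rank at most $2D-1+b$ and trace at most $\mu^2$, and the second has trace at most $1$. Hence
\[
2f(S)\le\ln\det(I+M_1)+\operatorname{tr}M_2\le(2D-1+b)\ln(1+\mu^2)+1.
\]
This gives \eqref{eq:gp} up to an absolute constant factor. \qed

\subsection{Proof of Theorem~\ref{th:cover}}

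Put $\xi=(8k)^{1/j}$.

\begin{lemma}\label{lem:filter}
Let $C$ be the output of $\textsc{Filter}(\tau,W)$ on $V_i$. Let $F$ be a flat of $\M$, and let $U\subseteq\Omega$ satisfy $\nu(U)\le W$. If some $o\in V_i\setminus F$ has $\nu(P_o\setminus U)\ge\tau$, then some $u\in C\setminus F$ has
\[
\nu(P_u\setminus U)\ge\delta:=\min\Big\{\frac{\tau}{4j},\ \frac{\tau^2}{\xi W}\Big\}.
\]
\end{lemma}
\begin{proof}
Call an element $u$ \emph{weak} if $\nu(P_u\setminus U)<\delta$. We first show that $C$ has at most $s$ weak elements.

Let $u\in C$ be weak, and let $y$ be the measure that certified its novelty when it was added. By the bound on the marginals, the tuples with a coordinate outside $U$ have $y$-mass at most $j\delta/\tau\le1/4$. So $y(U^j)\ge1/4$. By the pointwise bound on $y$, the tuples of $U^j$ that were new for $u$ at that time have total weight at least $\tau^j/4$.

A fixed tuple $\tup$ is new for at most $k$ elements at the time they are added, because each such addition raises the rank of $\{u\in C:\tup\in P_u^j\}$. Since $U^j$ has weight at most $W^j$, the number of weak elements of $C$ is at most $\lfloor4k(W/\tau)^j\rfloor=s$.

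Now suppose that every element of $C\setminus F$ is weak, so that $|C\setminus F|\le s$. Since $o$ is not weak, $o\notin C$. We obtain a contradiction by showing that $o$ passed both tests when it was examined. At that time, one of the $s+1$ disjoint sets $I_c$ was contained in $F$. As $o\notin F$, the set $I_c+o$ was independent.

For novelty, let $Y=P_o\setminus U$, and let $\pi(\tup)=\nu(\tup)/\nu(Y)^j$ on $Y^j$. This probability measure is at most $\nu(\tup)/\tau^j$ pointwise, and its marginals are at most $\nu/\tau$. If $\tup\in Y^j$ was not new for $o$, then $o$ is spanned by elements $u\in C$ with $\tup\in P_u^j$, and one of them lies outside $F$. Each $u\in C\setminus F$ has $\nu(P_u\cap Y)<\delta$. So the tuples that were not new have $\pi$-mass at most
\[
s\Big(\frac\delta\tau\Big)^j\le4k\Big(\frac W\tau\Big)^j\cdot\frac1{8k}\Big(\frac\tau W\Big)^j=\frac12 .
\]
The restriction of $\pi$ to the new tuples shows that $o$ was $\tau$-novel.
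\end{proof}

We use the notation of Section~\ref{app:upper}. The coordinator starts with a best feasible singleton, so $f(X)\ge v_i$ for all $i$. If $f(X)=0$, then $\OPT=0$. Otherwise let $W$ be the power of two with $f(X)\le W<2f(X)$.

Fix $t$, let $o_t\in V_i$, and put $\gamma=f(o_t\mid X_{t-1})$. Suppose that $\gamma\ge2W/\sqrt k$, and let $\tau$ be the power of two with $\tau\le\gamma<2\tau$. Then $\tau\le v_i\le W\le\sqrt k\,\tau$, so machine $i$ sent $\textsc{Filter}(\tau,W)$. Apply Lemma~\ref{lem:filter} with $F=\cl(X_{t-1})$, $U=\bigcup_{e\in X_{t-1}}P_e$ and $o=o_t$, which is allowed by \eqref{eq:order}. Together with \eqref{eq:gain}, it gives $\delta_t\ge\min\{\tau/(4j),\tau^2/(\xi W)\}$. Hence $\gamma\le\max\{8j\delta_t,2\sqrt{\xi W\delta_t}\}$. Whether or not $\gamma\ge2W/\sqrt k$, we therefore have
\[
f(o_t\mid X)\le\gamma\le\frac{2W}{\sqrt k}+8j\delta_t+2\sqrt{\xi W\delta_t}.
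\]
By Cauchy--Schwarz, $\sum_{t\le k}\sqrt{\delta_t}\le\sqrt{kf(X)}$. So \eqref{eq:opt} gives
\[
\OPT\le\big(1+4\sqrt k+8j+2\sqrt{2\xi k}\big)f(X)\le\big(1+8j+7\sqrt{\xi k}\big)f(X).
\]

Each run of \textsc{Filter} returns at most $k(s+1)\le5k^{2+j/2}$ elements. Each of $\tau$ and $W$ takes at most $\log_2(2k)$ values. Adding the singleton gives the stated message size. Each run solves $|V_i|$ linear programs with at most $|\Omega|^j$ variables, which takes polynomial time for fixed $j$. \qed

\end{document}
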